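# A formula for the second-order subdifferential of the maximum over a compact set in $C(T)$, $W^{1,p}$ and $W^{2,p}$

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J52, 49J53, 46E35.

*Key words and phrases.* Second-order subdifferential, maximum function, infinite index set, Sobolev space, chain rule.

**Abstract.** Emich and Henrion computed the second-order subdifferential of the maximum of finitely many coordinates. We extend their formula to the maximum of a function over a compact set $T$, without assuming that the maximizers are isolated or nondegenerate. One formula describes the mixed second-order subdifferential on $C(T)$ (for continuous directions) and on the Sobolev spaces $W^{k,p}$ in dimension $d$ with $k\in\{1,2\}$, $1<p<\infty$ and $kp>d$. For $k=2$ the maximizers are assumed to lie in the interior of $T$. The formula can fail without this assumption, and also for $k\ge3$. In the same Sobolev settings we determine the normal second-order subdifferential. A chain rule transfers the results to composite functions, such as the maximal state of a semilinear elliptic equation.

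## 1 Introduction

Mordukhovich's second-order subdifferential, the coderivative of the subdifferential mapping, takes the place of the Hessian in nonsmooth optimization. It characterizes tilt-stable minimizers [12] and enters stationarity conditions for hierarchical problems [9]. Calculus rules [9, 10] reduce its computation to a few elementary functions, for which explicit formulae are then needed.

One such function is $\theta(x)=\max_i x_i$ on $\mathbb R^m$. Let $\bar s\in\partial\theta(\bar x)$. Emich and Henrion [3, Theorem 5] proved that $\partial^2\theta(\bar x,\bar s)(u)$ is nonempty exactly when $u$ has a constant value $c$ on the support of $\bar s$. Its elements are then the vectors $w$ with

$$\sum_i w_i=0,\qquad w_i=0\ \text{ if } \bar x_i<\theta(\bar x)\text{ or }u_i<c,\qquad w_i\ge0\ \text{ if }u_i>c. \tag{1}$$

Their proof rests on the description by critical faces which goes back to Dontchev and Rockafellar [2]. Mordukhovich and Sarabi [11] later treated all convex piecewise linear functions, and finitely many linear inequalities in reflexive spaces are covered by [6]. These results are polyhedral. For optimal value functions of finite-dimensional programs, estimates were derived by Zemkoho [14].

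Many maxima are taken over a continuum. An example is the peak value of the state in an elliptic control problem,

$$\varphi(y)=\max_{t\in T}x(t),\qquad -\Delta x+x^3=y\ \text{ in }\Omega,\quad x=0\ \text{ on }\partial\Omega .$$

For controls $y\in L^2$ the outer function is the maximum on $H^2$. Its active set may be a surface or a Cantor set, and its second-order subgradients need not be measures. The closest results known to us concern the obstacle problem in $H^1_0$. On an interval, sign conditions resembling (1) were obtained by Jarušek and Outrata [7], see also [5]. Our result for $W^{1,p}$ is an analogue of these. In higher dimensions, Harder and Wachsmuth [5] used perturbations on fine scales to obtain large lower estimates of the limiting normal cone. We are not aware of an exact formula in a Sobolev space of second order, where truncation is no longer available.

In this paper we show that (1) extends to the mixed second-order subdifferential on $C(T)$, $W^{1,p}$ and $W^{2,p}$, under the restrictions listed in the abstract, once its last condition is written as $(u-c)w\ge0$. In $W^{2,p}$ this is stronger than the pointwise sign condition. Localized product inequalities of this kind are familiar from C-stationarity for obstacle problems [13]. In the Sobolev cases we also compute the normal second-order subdifferential, which can differ from the mixed one only for $W^{2,p}$ with $d\ge2$. The main step replaces the distribution $w$ by a measure while making small changes to both the base point and the direction.

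## 2 Basic concepts and conventions

We write $\partial$ for the Mordukhovich subdifferential, which for convex functions is that of convex analysis, and $\operatorname{gr}$ for the graph of a multifunction. Products carry the sum norm. The following notions are taken from [9].

**Definition 1.** Let $S$ be a subset of a Banach space $Z$ and let $\varepsilon\ge0$. A functional $z^*\in Z^*$ is an *$\varepsilon$-normal* to $S$ at $z\in S$ if
$$\limsup_{S\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon .$$

**Definition 2.** Let $f$ be locally Lipschitz on a Banach space $X$, let $\bar s\in\partial f(\bar x)$ and $u\in X^{**}$. The *normal second-order subdifferential* $\partial^2_Nf(\bar x,\bar s)(u)$ consists of all $w\in X^*$ for which there are $\varepsilon_n\to0$, points $(x_n,s_n)\to(\bar x,\bar s)$ in $\operatorname{gr}\partial f$, and $\varepsilon_n$-normals $(w_n,-u_n)$ to $\operatorname{gr}\partial f$ at these points with $w_n\to w$ and $u_n\to u$ weakly$^*$. Requiring $\|u_n-u\|\to0$ defines the *mixed second-order subdifferential* $\partial^2_Mf(\bar x,\bar s)(u)$.

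In finite dimensions both sets equal the second-order subdifferential introduced in [8]. If $X$ is reflexive, one may take $\varepsilon_n=0$ [9, Theorem 2.35 and Corollary 2.36].

We consider three types of spaces. The set $T$ is always nonempty.

- **(X0)** $T$ is a compact Hausdorff space and $X=C(T)$.
- **(X$k$), $k=1,2$.** $T$ is a compact subset of an open set $\Omega\subseteq\mathbb R^d$, $1<p<\infty$, $kp>d$, and $X$ is a closed subspace of $W^{k,p}(\Omega)$ containing $C_c^\infty(\Omega)$.

In case (X0) put $\chi:=1$. In the other cases fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $T$, and let $p'$ be the conjugate exponent.

We use the following standard facts on (X1) and (X2), see [1, 4]. The space $X$ is reflexive and embeds locally into a Hölder space. The restriction $X\to C(T)$ is compact and has dense range, so measures on $T$ may be regarded as elements of $X^*$. The space $W^{k,p}_{\rm loc}$ is an algebra in which functions without zeros are invertible. The derivatives of orders $1,\dots,k$ of a function vanish almost everywhere on each of its level sets. Finally, every $w\in X^*$ has a representation

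$$\langle w,h\rangle=\sum_{|\gamma|\le k}\int_\Omega f_\gamma\,\partial^\gamma h,\qquad \|f_\gamma\|_{L^{p'}}\le C\|w\|. \tag{2}$$

For closed $A\subseteq T$, we write $\operatorname{supp}w\subseteq A$ if $w$ annihilates all $h\in X$ that vanish near $A$. In this case $\langle w,1\rangle:=\langle w,\chi\rangle$. In the Sobolev cases such a $w$ is a compactly supported distribution, and for $v\in W^{k,p}_{\rm loc}$ the product $vw$ is the distribution $\rho\mapsto\langle w,\rho v\rangle$. Inequalities are understood in the sense of measures or distributions. By mollification, they may be tested with nonnegative $W^{k,p}$-functions of compact support. In particular, $vw\ge0$ and $w\ge0$ are equivalent on the open set $\{v>0\}$. Negative parts $v^-$, $w^-$ of functions and measures are nonnegative.

## 3 A formula for the second-order subdifferential of the maximum over a compact set

Define $\theta:X\to\mathbb R$ and its active set by
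$$\theta(x):=\max_{t\in T}x(t),\qquad J(x):=\{t\in T\mid x(t)=\theta(x)\}.$$
As is well known, $\partial\theta(x)$ is the set of Radon probability measures on $J(x)$. Put $\Gamma:=\operatorname{gr}\partial\theta$. All normals in this section are normals to $\Gamma$. For fixed $(\bar x,\bar\mu)\in\Gamma$ and $u\in X$ let

$$c:=\int u\,d\bar\mu,\qquad v:=u-c\chi,\qquad A:=J(\bar x)\cap\{u\ge c\},\qquad B:=J(\bar x)\cap\{u=c\}.$$

**Theorem 3.** *Let $X$ be of type* (X0), (X1) *or* (X2)*, let $(\bar x,\bar\mu)\in\Gamma$ and $u\in X$. In case* (X2) *assume that $J(\bar x)\subseteq\operatorname{int}T$.*

(a) *The set $\partial_M^2\theta(\bar x,\bar\mu)(u)$ is nonempty if and only if $u=c$ on $\operatorname{supp}\bar\mu$, and then*
$$\partial_M^2\theta(\bar x,\bar\mu)(u)=\{w\in X^*\mid \langle w,1\rangle=0,\ \operatorname{supp}w\subseteq A,\ (u-c)w\ge0\}. \tag{3}$$

(b) *In case* (X1)*, and in case* (X2) *with $d=1$, one has $\partial_N^2\theta(\bar x,\bar\mu)(u)=\partial_M^2\theta(\bar x,\bar\mu)(u)$.*

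(c) *In case* (X2) *with $d\ge2$, the set $\partial_N^2\theta(\bar x,\bar\mu)(u)$ is nonempty if and only if $u=c$ on $\operatorname{supp}\bar\mu$, and then*
$$\partial_N^2\theta(\bar x,\bar\mu)(u)=\left\{w\in X^*\ \middle|\ \begin{array}{l}\langle w,1\rangle=0,\ \operatorname{supp}w\subseteq A,\ w\ge0\text{ on }\{u>c\},\\ (u-c)w\text{ is a finite signed measure}\end{array}\right\}. \tag{4}$$

For $T=\{1,\dots,m\}$ and $X=C(T)$, formula (3) is exactly (1). We prepare the proof by several lemmas, the first two of which give necessary conditions.

**Lemma 4.** *Let $(w_n,-u_n)$ be $\varepsilon_n$-normals at $(x_n,\mu_n)\to(\bar x,\bar\mu)$, where $\varepsilon_n\to0$, $u_n\in X$, $u_n\to u$ uniformly on $T$, and $w_n\to w$ weakly$^*$. Then $u=c$ on $\operatorname{supp}\bar\mu$, $\langle w,\chi\rangle=0$, and*
$$\langle w,h\rangle\le0\quad\text{for all }h\in X\text{ with }h\le0\text{ near }A\text{ and }h=0\text{ near }B. \tag{5}$$
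*In particular, $\operatorname{supp}w\subseteq A$ and $w\ge0$ on $\{u>c\}$.*

*Proof.* Put $c_n:=\int u_n\,d\mu_n$, so that $c_n\to c$. Let $K$ bound the $X^*$-norms of all probability measures on $T$. One stays in $\Gamma$ when moving $\mu_n$ slightly in the direction $\delta_t-\mu_n$ with $t\in J(x_n)$. The same is true of the direction $\mu_n-\mu_n|_E/\mu_n(E)$ for a Borel set $E$ with $\mu_n(E)>0$. Hence
$$u_n\ge c_n-2K\varepsilon_n\ \text{ on }J(x_n),\qquad u_n\le c_n+2K\varepsilon_n\ \text{ on }\operatorname{supp}\mu_n .$$
Since $\mu_n\to\bar\mu$ weakly$^*$ in $C(T)^*$, it follows that $\int|v|\,d\bar\mu=\lim\int|v|\,d\mu_n=0$. Moreover, $x_n\to\bar x$ uniformly on $T$. By compactness, any given neighborhoods of $A$ and $B$ eventually contain $J(x_n)$ and $\operatorname{supp}\mu_n$, respectively.

Thus, for $h$ as in (5) and large $n$, we have $(x_n+\tau h,\mu_n)\in\Gamma$ for all small $\tau>0$. This also holds for $h=\pm\chi$. Therefore $\langle w_n,h\rangle\le\varepsilon_n\|h\|$, and we pass to the limit. □

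**Lemma 5.** *In case* (X2)*, let $(w,-z)$ be a $0$-normal at $(x,\mu)\in\Gamma$ and put $z_0:=z-\langle\mu,z\rangle\chi$. Then $\langle w,\rho z_0\rangle\ge0$ for all $\rho\in C_c^\infty(\Omega)$ with $\rho\ge0$ on $T$.*

*Proof.* We first show that $\langle w,z\rangle\ge0$ for every $0$-normal $(w,-z)$. This is the semidefiniteness property of maximal monotone mappings from [12, Theorem 2.1], which we verify in our setting. For $\tau>0$ let $h$ minimize the coercive convex function
$$h\mapsto\theta(x+h)-\langle\mu+\tau w,h\rangle+\tfrac12\|h+\tau z\|^2 .$$
There is $\nu$ with $(x+h,\mu+\nu)\in\Gamma$ and
$$\langle\tau w-\nu,h+\tau z\rangle=\|h+\tau z\|^2=\|\tau w-\nu\|^2=:R^2 .$$
Monotonicity gives $\langle\nu,h\rangle\ge0$, so
$$0\le R^2\le\tau\big(\langle w,h\rangle-\langle\nu,z\rangle\big)+\tau^2\langle w,z\rangle .$$
This implies $R^2\le C\tau(R+\tau)$, whence $\|h\|+\|\nu\|=O(\tau)$. The expression in parentheses is therefore at most $o(\tau)$, and $\langle w,z\rangle\ge0$ follows.

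Now let $\rho>0$ on $T$. The map $\Lambda(\nu):=\rho\nu/\langle\nu,\rho\rangle$ is a bijection of the probability measures on $T$. It preserves supports and is Lipschitz for the $X^*$-norm. Put $\tilde\mu:=\Lambda^{-1}(\mu)$. Since $\langle\tilde\mu,\rho z_0\rangle=0$, every probability measure $\nu$ satisfies
$$\langle\Lambda(\nu)-\mu,z\rangle=\frac{\langle\nu-\tilde\mu,\rho z_0\rangle}{\langle\nu,\rho\rangle}=\frac{\langle\nu-\tilde\mu,\rho z_0\rangle}{\langle\tilde\mu,\rho\rangle}+O(\|\nu-\tilde\mu\|^2).$$
As $(x',\nu)\in\Gamma$ implies $(x',\Lambda(\nu))\in\Gamma$, the pair $(w,-\rho z_0/\langle\tilde\mu,\rho\rangle)$ is a $0$-normal at $(x,\tilde\mu)$. The first part yields $\langle w,\rho z_0\rangle\ge0$. If only $\rho\ge0$ on $T$, apply this to $\rho+\eta\chi$ and let $\eta\downarrow0$. □

The next lemma settles sufficiency when $w$ is a measure.

**Lemma 6.** *Let $X$ be of any of the three types. Let $(x,\mu)\in\Gamma$, $z\in X$, and let $w$ be a finite signed Radon measure on $T$ such that*
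$$w(T)=0,\qquad\operatorname{supp}w\subseteq J(x)\cap\{z\ge0\},\qquad z=0\ \text{ on }\operatorname{supp}\mu\cup\operatorname{supp}w^-. \tag{6}$$
*Then, for all $\varepsilon>0$ and $a\in\mathbb R$, the pair $(w,-z-a\chi)$ is an $\varepsilon$-normal at some point of $\Gamma$ within distance $\varepsilon$ of $(x,\mu)$.*

*Proof.* Choose $H:\mathbb R\to\mathbb R$, smooth and positive on $(-\infty,0)$, constant on $(-\infty,-2]$, and with $H(s)=(s^-)^2$ for $s\ge-1$. Put $G_\eta:=\chi\eta^2H(z/\eta)$. Then $G_\eta\to0$ in $X$ as $\eta\downarrow0$. This is clear for (X0) and (X1). For (X2), the Hessian of $\eta^2H(z/\eta)$ equals
$$\mathbf 1_{\{-2\eta<z<0\}}H''(z/\eta)\,\nabla z\otimes\nabla z+\eta H'(z/\eta)\nabla^2z .$$
It tends to zero in $L^p_{\rm loc}$ by dominated convergence, because $2p>d$ gives $\nabla z\in L^{2p}_{\rm loc}$. Define
$$x':=x-\varepsilon^{-2}G_\eta,\qquad\mu':=\frac{\mu+\eta w^-}{1+\eta w^-(T)} .$$
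Then $J(x')=J(x)\cap\{z\ge0\}$ and $(x',\mu')\in\Gamma$. Fix $\eta$ so small that this point is within distance $\varepsilon$ of $(x,\mu)$. With $q':=\theta(x')-x'$, there is a constant $C$ such that
$$w^-\le C\mu',\qquad z^-\le\varepsilon\sqrt{q'}+Cq'\ \text{ on }T .$$
Indeed, $q'\ge\varepsilon^{-2}(z^-)^2$ where $z\ge-\eta$, and $q'$ is bounded away from zero on the rest of $T$.

Let $(x'',\mu'')=(x'+h,\mu'+\nu)\in\Gamma$ and $q'':=\theta(x'')-x''$. On $T$ the function $h$ differs from $q'-q''$ by a constant. Hence
$$\int q'\,d\mu''+\int q''\,d\mu'=\langle\nu,h\rangle\le\|\nu\|\|h\|,$$
and both integrals are nonnegative. Using (6) and Jensen's inequality, we obtain
$$\langle w,h\rangle=-\int q''\,dw\le C\|\nu\|\|h\|,$$
$$-\langle\nu,z+a\chi\rangle=-\int z\,d\mu''\le\varepsilon\sqrt{\|\nu\|\|h\|}+C\|\nu\|\|h\| .$$
Adding these inequalities proves the assertion. □

To pass from measures to distributions we need some local estimates. Let $X$ be of type (X$k$) with $k\in\{1,2\}$, put $\kappa:=k-d/p>0$, and let $Z\subseteq T$ be nonempty and compact. Denote open balls by $U(t,r)$. Below, $r>0$ is small and constants $C$ are independent of $r$ and $j$.

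Choose a maximal family of points $t_j\in Z$ with mutual distances at least $r$. There are at most $Cr^{-d}$ of them. The balls $U(t_j,r/2)$ are disjoint, the balls $U(t_j,r)$ cover $Z$, and the balls $U_j:=U(t_j,2r)$ have bounded overlap. For $U^r:=\bigcup_jU_j$, the Lebesgue measure $|U^r\setminus Z|$ tends to zero with $r$.

A *cutoff* is a function $\zeta\in C_c^\infty(U_j)$ with $0\le\zeta\le1$ and $|\nabla^l\zeta|\le Cr^{-l}$ for $l\le2$. Take cutoffs $\zeta_j$ equal to $1$ on $U(t_j,r)$ and put $\phi_j:=\zeta_j\prod_{i<j}(1-\zeta_i)$. These are cutoffs, and $\Phi:=\sum_j\phi_j$ satisfies $0\le\Phi\le1$ and $\Phi=1$ near $Z$.

Write $|h|_j:=\|\nabla^kh\|_{L^p(U_j)}$ and let $D_jh$ be the mean of $\nabla h$ over $U_j$. Put $P_jh:=h(t_j)$ if $k=1$, and $P_jh:=h(t_j)+\langle D_jh,\cdot-t_j\rangle$ if $k=2$. The Sobolev and Poincaré inequalities and scaling give, for every cutoff $\zeta$,

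$$\sup_{U_j}|h-P_jh|\le Cr^\kappa|h|_j,\quad\|\zeta(h-P_jh)\|\le C|h|_j,\quad\|\zeta\|\le Cr^{-\kappa},\quad\|(\cdot-t_j)\zeta\|\le Cr^{1-\kappa}. \tag{7}$$

Furthermore,

$$\sum_j|h|_j^p\le C\|\nabla^kh\|^p_{L^p(U^r)},\quad\text{and this tends to }0\text{ if }h\text{ is constant on }Z. \tag{8}$$

**Lemma 7.** *Let $k=2$.*

(a) *Let $h\in W^{2,p}(U_j)$ and $h(t_j)=0$. Suppose that $h\ge0$ on $U_j$, or that $h=0$ on at least half of $U_j$, or that $d=1$ and $h'$ has a zero in $U_j$. Then, for every cutoff $\zeta$,*
$$|D_jh|\le Cr^{\kappa-1}|h|_j,\qquad\sup_{U_j}|h|\le Cr^\kappa|h|_j,\qquad\|\zeta h\|\le C|h|_j .$$

(b) *Let $d=1$ and $w\in X^*$. Suppose that $z_1,z_2\in W^{2,p}(I)$ have $t_0$ as their only zero in an open interval $I\subseteq\Omega$, and that $z_1'(t_0)z_2'(t_0)>0$. If $z_1w\ge0$ on $I$, then $z_2w\ge0$ on $I$.*

*Proof.* (a) By (7) it suffices to estimate $D_jh$. In the first case, $\langle D_jh,t-t_j\rangle\ge-Cr^\kappa|h|_j$ for all $t\in U_j$. In the second case, $\nabla h=0$ almost everywhere on half of $U_j$, and we use $\|\nabla h-D_jh\|_{L^p(U_j)}\le Cr|h|_j$. In the third case, $|h'|\le\int_{U_j}|h''|$ and Hölder's inequality applies.

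(b) We may assume $z_1'(t_0)=z_2'(t_0)$. Let $0\le\rho\in C_c^\infty(I)$, and let $\zeta$ be a cutoff for $U(t_0,2r)$ equal to $1$ near $t_0$. The function $\rho_r:=\rho\,(\zeta+(1-\zeta)z_2/z_1)$ is nonnegative and belongs to $W^{2,p}$. By (a), $\rho_rz_1-\rho z_2=\rho\zeta(z_1-z_2)\to0$ in $X$ as $r\downarrow0$. Thus $\langle w,\rho z_2\rangle=\lim\langle w,\rho_rz_1\rangle\ge0$. □

We come to the main step.

**Lemma 8.** *In the setting of Theorem 3, let $X$ be of type* (X1) *or* (X2)*, let $u=c$ on $\operatorname{supp}\bar\mu$, and let $w$ belong to the right-hand side of* (4)*. If $k=2$ and $d=1$, assume also that $vw\ge0$. Then there are $(x^r,\mu^r)\in\Gamma$, $v^r\in X$ and measures $w^r$ which satisfy* (6) *in place of $(x,\mu)$, $z$ and $w$, such that, as $r\downarrow0$,*
$$x^r\to\bar x,\quad\mu^r\to\bar\mu\ \text{ in norm},\qquad w^r\to w,\quad v^r\to v\ \text{ weakly}.$$
*If $vw\ge0$, then $v^r\to v$ in norm.*

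*Proof.* Apply the covering construction to $Z=B\supseteq\operatorname{supp}\bar\mu$ and put
$$\mu^r:=\sum_j\Big(\int\phi_j\,d\bar\mu\Big)\delta_{t_j},\qquad\alpha_j:=\langle w,\phi_j\rangle .$$
The Hölder embedding gives $\mu^r\to\bar\mu$ in $X^*$. We shall construct finitely supported measures $w_j$ on $U_j\cap T$, nonnegative outside $t_j$, such that $\langle w_j,P\rangle=\langle w,\phi_jP\rangle$ for all polynomials $P$ of degree less than $k$. We then set
$$w^r:=(1-\Phi)w+\sum_jw_j .$$
The first summand is a nonnegative measure on $A$, because $1-\Phi$ vanishes near $B$. Also, $w^r(T)=\langle w,1\rangle=0$, and for $h\in X$,

$$\langle w^r-w,h\rangle=\sum_j\langle w_j,h-P_jh\rangle-\Big\langle w,\sum_j\phi_j(h-P_jh)\Big\rangle. \tag{9}$$

By (7) and (8), the functions $\sum_j\phi_j(h-P_jh)$ are bounded in $X$ and tend to zero uniformly. Hence they tend to zero weakly, and the last term in (9) vanishes in the limit.

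If $k=1$, the choice $w_j:=\alpha_j\delta_{t_j}$, $x^r:=\bar x$, $v^r:=v$ completes the proof. From now on let $k=2$, and let $r$ be so small that $U^r\subseteq T$.

*Step 1: first moments.* With the functions from (2), define
$$\beta_j:=\langle w,(\cdot-t_j)\phi_j\rangle\in\mathbb R^d,\qquad\omega_j:=\Big\|1+\sum_\gamma|f_\gamma|\Big\|_{L^{p'}(U_j)}>0 .$$
Then $\sum_j\omega_j^{p'}\le C$, and $|\beta_j|\le Cr^{1-\kappa}\omega_j$ by (7). We claim that

$$\big\|(r^{\kappa-1}\beta_j)_j\big\|_{\ell^{p'}}\to0. \tag{10}$$

Indeed, the linear maps $(f_\gamma)\mapsto(r^{\kappa-1}\beta_j)_j$ are bounded from $L^{p'}$ to $\ell^{p'}$, uniformly in $r$. For $f_\gamma\in C_c^\infty(\Omega)$, integration by parts gives $|\beta_j|=O(r^{d+1})$, so the norm in (10) is $O(r^2)$. The claim follows by density.

Let $\sigma$ be the measure $vw$, and let $\mathcal I$ be the set of indices with $|U_j\cap B|<|U_j|/2$. Then

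$$\Big|\bigcup_{j\in\mathcal I}U_j\Big|\le2\sum_j|U_j\setminus B|\le C|U^r\setminus B|\to0. \tag{11}$$

Put $\sigma_j:=\int\phi_j\,d\sigma^-$ for $j\in\mathcal I$ and $\sigma_j:=0$ otherwise, so that $\sum_j\sigma_j\le\sigma^-(T)$. For all $j$ we have

$$\langle D_jv,\beta_j\rangle\ge-\sigma_j-C\omega_j|v|_j. \tag{12}$$

For $j\notin\mathcal I$ this follows from Lemma 7(a) and the bound on $\beta_j$. For $j\in\mathcal I$ it follows from (7), because $v(t_j)=0$ gives
$$\langle D_jv,\beta_j\rangle=\langle w,\phi_jP_jv\rangle=\int\phi_j\,d\sigma-\langle w,\phi_j(v-P_jv)\rangle .$$

Let $\lambda_r:=(r+\|\nabla^2v\|_{L^p(U^r)})^{1/2}$. By (8), $\lambda_r\to0$, and we may assume $\lambda_r\le1$. Define
$$a_j:=r^{\kappa-1}|\beta_j|+\lambda_r\omega_j+\sigma_j^{1/p'},\qquad b_j:=\lambda_r^{-1}|v|_j+\sigma_j^{1/p}.$$
From (12) and (8) we obtain

$$\langle D_jv,\beta_j\rangle\ge-Ca_jb_j,\qquad\|(b_j)\|_{\ell^p}\le C\lambda_r+\sigma^-(T)^{1/p}. \tag{13}$$

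Moreover,

$$\sum_ja_j|h|_j\to0\qquad\text{for every }h\in X. \tag{14}$$

For the first two summands of $a_j$, this follows from Hölder's inequality, (10) and $\lambda_r\to0$. The third summand contributes at most $C\sigma^-(T)^{1/p'}\|\nabla^2h\|_{L^p(\bigcup_{j\in\mathcal I}U_j)}$, which tends to zero by (11).

*Step 2: the measures $w_j$.* We find numbers $m_j$ and points $s_j^\pm$ such that, with $C_1$ independent of $r$ and $j$,

$$\begin{gathered}0\le m_j\le16r^{-\kappa}a_j,\qquad m_j\Big(\frac{s_j^++s_j^-}2-t_j\Big)=\beta_j,\\ \frac{3r}{16}\le|s_j^\pm-t_j|\le\frac{5r}{16},\qquad v(s_j^\pm)\ge-C_1r^\kappa b_j.\end{gathered} \tag{15}$$

If $d\ge2$, choose a unit vector $e_j$ orthogonal to $D_jv$ and put
$$m_j:=16r^{-\kappa}a_j,\qquad s_j^\pm:=t_j+\frac{\beta_j}{m_j}\pm\frac r4e_j .$$
Then $|\beta_j|/m_j\le r/16$. By (7) and (13),
$$v(s_j^\pm)\ge\frac{\langle D_jv,\beta_j\rangle}{m_j}-Cr^\kappa|v|_j\ge-C_1r^\kappa b_j .$$

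If $d=1$, put $m_j:=4|\beta_j|/r$ and $s_j^+=s_j^-:=t_j+re_j/4$, where $e_j\in\{-1,1\}$ and $e_j\beta_j\ge0$. When $v'$ has a zero in $U_j$, the last inequality in (15) follows from Lemma 7(a). Otherwise $v$ is strictly monotone on $U_j$, and Lemma 7(b) gives $v'(t_j)\beta_j\ge0$. We can then choose $e_j$ with the sign of $v'(t_j)$, so that $v(s_j^\pm)>0$.

In both cases define
$$w_j:=(\alpha_j-m_j)\delta_{t_j}+\frac{m_j}2\big(\delta_{s_j^+}+\delta_{s_j^-}\big).$$
By (15), $w_j$ and $\phi_jw$ agree on affine functions. Since $h-P_jh$ vanishes at $t_j$, (7) gives $|\langle w_j,h-P_jh\rangle|\le Ca_j|h|_j$. Now (9) and (14) show that $w^r\to w$ weakly.

*Step 3: the base point and the direction.* Choose cutoffs $\psi_j$ supported in $U(t_j,r/2)$ with $\psi_j(t_j)=0$ and $\psi_j=1$ on the annulus appearing in (15). With $\bar q:=\theta(\bar x)-\bar x$, put
$$x^r:=\bar x+\sum_j\psi_j\bar q,\qquad v^r:=v+C_1r^\kappa\sum_jb_j\psi_j .$$
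On $T$ we have $\theta(\bar x)-x^r=(1-\sum_j\psi_j)\bar q\ge0$. Thus $J(x^r)$ contains $J(\bar x)$ and all points $s_j^\pm$. Further, $v^r\ge v$, $v^r(t_j)=0$ and $v^r(s_j^\pm)\ge0$. Hence $(x^r,\mu^r)\in\Gamma$ and (6) holds.

Since $U_j\subseteq T$, we have $\bar q\ge0$ on $U_j$, and $\bar q(t_j)=0$. Lemma 7(a) and (8) yield
$$\|x^r-\bar x\|^p\le C\sum_j|\bar x|_j^p\to0 .$$
Finally, $\|v^r-v\|\le C\|(b_j)\|_{\ell^p}$ and $\sup|v^r-v|\le Cr^\kappa\|(b_j)\|_{\ell^p}$. By (13), $v^r\to v$ weakly, and the convergence is in norm if $\sigma^-=0$. □

*Proof of Theorem 3.* Suppose first that $u=c$ on $\operatorname{supp}\bar\mu$. In case (X0), every $w$ in the right-hand side of (3) satisfies (6) with $(x,\mu,z)=(\bar x,\bar\mu,v)$. Lemma 6 then gives the inclusion $\supseteq$ in (3).

In the Sobolev cases, the right-hand side of (3) is contained in that of (4). Apply Lemma 6 with $\varepsilon=r$ to the approximations from Lemma 8. This gives $r$-normals $(w^r,-v^r-c\chi)$ at points tending to $(\bar x,\bar\mu)$. We obtain $\supseteq$ in (3), and also in (4) when $k=2$ and $d\ge2$. Both right-hand sides contain $0$, so the subdifferentials are nonempty.

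For the converse, consider sequences as in Definition 2. In case (X0) only the mixed construction is concerned, so we may replace $u_n$ by $u$ after enlarging $\varepsilon_n$. Lemma 4 then proves (a), since $w$ is a measure.

In the Sobolev cases, let $w\in\partial_N^2\theta(\bar x,\bar\mu)(u)$. Weak convergence of $u_n$ implies uniform convergence on $T$, so Lemma 4 applies. Only the conditions on the product $vw$ remain to be checked.

In case (X1), the functions $v_\eta:=(v-\eta)^+-(v+\eta)^-$ converge to $v$ in $W^{1,p}$ as $\eta\downarrow0$. They vanish near $B$ and are nonnegative near $A$. For $0\le\rho\in C_c^\infty(\Omega)$, (5) gives $\langle w,\rho v\rangle=\lim\langle w,\rho v_\eta\rangle\ge0$. This proves (a) and (b) for (X1).

In case (X2), take $\varepsilon_n=0$ and put $v_n:=u_n-\langle\mu_n,u_n\rangle\chi$. Lemma 5 gives $v_nw_n\ge0$. If $u_n\to u$ in norm, this inequality passes to the limit, which proves (a).

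If the convergence is only weak, let $\rho\in C_c^\infty(\Omega)$ and apply Lemma 5 to $(\sup|\rho|)\chi\pm\rho$. We get
$$|\langle w_n,\rho v_n\rangle|\le\langle w_n,\chi v_n\rangle\sup|\rho|\le C\sup|\rho| .$$
Represent $w_n$ as in (2) by functions $f_{n,\gamma}$ that are bounded in $L^{p'}$. By Rellich's theorem, $v_n\to v$ in $W^{1,p}_{\rm loc}$, so
$$\langle w_n,\rho(v_n-v)\rangle=\sum_{|\gamma|=2}\int\rho\,f_{n,\gamma}\,\partial^\gamma(v_n-v)+o(1).$$
The sum is also bounded in modulus by $C\sup|\rho|$. Consequently,
$$|\langle w,\rho v\rangle|=\lim|\langle w_n,\rho v\rangle|\le C\sup|\rho|$$
with $C$ independent of $\rho$. Thus $vw$ is a finite measure, and (c) is proved.

It remains to prove (b) for $k=2$ and $d=1$. Here $v_n\to v$ in $C^1_{\rm loc}$. Let $t_0\in B$ with $v'(t_0)\ne0$. On a small interval $I$ around $t_0$ and for large $n$, the derivative $v_n'$ has the sign of $v'(t_0)$, and $v_n$ has a unique zero $\tau_n\to t_0$. Lemma 7(b) gives $v'(t_0)(\cdot-\tau_n)w_n\ge0$ on $I$. Passing to the limit and using Lemma 7(b) again, we obtain $vw\ge0$ on $I$.

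Together with Lemma 4, this shows that $vw\ge0$ outside the compact set $Z:=B\cap\{v'=0\}$. If $Z\neq\emptyset$, apply the covering construction to it. Lemma 7(a) and (8) give $\|\Phi v\|\to0$. Hence $\langle w,\rho v\rangle=\lim\langle w,\rho(1-\Phi)v\rangle\ge0$ for all $0\le\rho\in C_c^\infty(\Omega)$. □

Taking $u=0$ gives the counterpart of [3, Corollary 6].

**Corollary 9.** *Under the assumptions of Theorem 3,*
$$\partial_M^2\theta(\bar x,\bar\mu)(0)=\{w\in X^*\mid\langle w,1\rangle=0,\ \operatorname{supp}w\subseteq J(\bar x)\}.$$
*In the Sobolev cases, $\partial^2_N\theta(\bar x,\bar\mu)(0)$ is the same set.*

The following example shows the effect of the product condition.

**Example 10.** Let $d\in\{2,3\}$, $X=H^2(\mathbb R^d)$ and $T=\{|t|\le2\}$. Take $\bar x=-(|t|^2-1)^2\chi$ and $u=\frac12(|t|^2-1)\chi$. Then $J(\bar x)$ is the unit sphere $\Sigma$, and for every probability measure $\bar\mu$ on $\Sigma$ we have $c=0$ and $A=B=\Sigma$. For $b\in L^2(\Sigma)$ define
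$$\langle w_b,h\rangle:=\int_\Sigma b\,\partial_{\mathbf n}h\,dS,$$
where $\mathbf n$ is the outer normal. Then $\langle w_b,1\rangle=0$ and $uw_b=b\,dS$. Hence $w_b\in\partial_M^2\theta(\bar x,\bar\mu)(u)$ if and only if $b\ge0$, although $u>c$ holds at no active point. On the other hand, $w_b\in\partial_N^2\theta(\bar x,\bar\mu)(u)$ for every $b$. In particular, the normal second-order subdifferential of this convex function is not positive semidefinite.

**Remark 11.** Neither $k\le2$ nor the interiority assumption can be dropped from Theorem 3. Since $((1\pm\tau)x_n,\mu_n)\in\Gamma$ for small $\tau$, the sequences in Definition 2 satisfy $|\langle w_n,x_n\rangle|\le\varepsilon_n\|x_n\|$. Every second-order subgradient therefore satisfies $\langle w,\bar x\rangle=0$.

Now let $u=0$. In $W^{k,p}(\mathbb R^d)$ with $k\ge3$ and $kp>d$, take $T$ and $\bar x$ as in Example 10 and $\langle w,h\rangle:=\int_\Sigma\partial_{\mathbf n}^2h\,dS$. For $k=2$, take the closed unit ball as $T$, $\bar x=|t|^2\chi$ and $\langle w,h\rangle:=\int_\Sigma\partial_{\mathbf n}h\,dS$. In both cases $w$ belongs to the right-hand sides of (3) and (4), but $\langle w,\bar x\rangle\ne0$.

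## 4 A formula for the second-order subdifferential of a maximum of smoothly parametrized functions

Let $X$ be of type (X1) or (X2), let $Y$ be a reflexive Banach space, and let $g:Y\to X$ be of class $\mathcal C^2$. We consider
$$\varphi(y):=\max_{t\in T}g(y)(t)=\theta(g(y))$$
near a point $\bar y$ and put $\bar x:=g(\bar y)$. In this section $\partial^2$ stands for either $\partial^2_M$ or $\partial^2_N$. We use the following special case of a known chain rule.

**Theorem 12** ([9, Theorem 1.127], reflexive case). *Let $\nabla g(\bar y)$ be surjective and $\bar s\in\partial\varphi(\bar y)$. Then exactly one $\bar\mu\in\partial\theta(\bar x)$ satisfies $\bar s=\nabla g(\bar y)^*\bar\mu$, and for all $\xi\in Y$,*
$$\partial^2\varphi(\bar y,\bar s)(\xi)=\nabla^2\langle\bar\mu,g\rangle(\bar y)\xi+\nabla g(\bar y)^*\,\partial^2\theta(\bar x,\bar\mu)(\nabla g(\bar y)\xi).$$

For maximum functions, surjectivity is needed only near the active set and up to constants.

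**Definition 13.** We call $\nabla g(\bar y)$ *graphically surjective* if $J(\bar x)$ has a neighborhood $V$ in $T$ such that every $h\in X$ coincides on $V$ with $\nabla g(\bar y)\xi+a$ for some $\xi\in Y$ and $a\in\mathbb R$.

For finite $T$ one may take $V=J(\bar x)$, and the condition becomes the graphical linear independence of the active gradients from [3, Definition 9].

**Theorem 14.** *Let $\nabla g(\bar y)$ be graphically surjective, and in case* (X2) *let $J(\bar x)\subseteq\operatorname{int}T$. For each $\bar s\in\partial\varphi(\bar y)$, exactly one probability measure $\bar\mu$ on $J(\bar x)$ satisfies $\bar s=\nabla g(\bar y)^*\bar\mu$. Given $\xi\in Y$, put $u:=\nabla g(\bar y)\xi$. Then $\partial^2\varphi(\bar y,\bar s)(\xi)$ is nonempty if and only if $u$ is constant on $\operatorname{supp}\bar\mu$, and then*
$$\partial^2\varphi(\bar y,\bar s)(\xi)=\{\nabla^2\langle\bar\mu,g\rangle(\bar y)\xi+\nabla g(\bar y)^*w\mid w\in W\}.$$
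*Here $W$ is the right-hand side of* (4) *if $\partial^2=\partial_N^2$, $k=2$ and $d\ge2$, and the right-hand side of* (3) *otherwise.*

*Proof.* Let $X_V:=\{z\in X\mid z=0\text{ on }V\}$. On the reflexive space $Y\times\mathbb R\times X_V$ define $\tilde g(y,a,z):=g(y)+a\chi+z$. Its derivative at $(\bar y,0,0)$ is surjective. Near this point all maximizers of $g(y)$ and of $\tilde g(y,a,z)$ lie in $V$, so
$$\tilde\varphi(y,a,z):=\theta(\tilde g(y,a,z))=\varphi(y)+a .$$
Thus, locally, $\partial\tilde\varphi(y,a,z)=\partial\varphi(y)\times\{(1,0)\}$. By Definition 2,
$$\partial^2\tilde\varphi\big((\bar y,0,0),(\bar s,1,0)\big)(\xi,0,0)=\partial^2\varphi(\bar y,\bar s)(\xi)\times\{(0,0)\}.$$
Every $\mu\in\partial\theta(\bar x)$ satisfies $\nabla\tilde g(\bar y,0,0)^*\mu=(\nabla g(\bar y)^*\mu,1,0)$. All assertions now follow by applying Theorem 12 to $\tilde g$, taking the $Y^*$-component, and inserting Theorem 3. □

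We conclude with the problem from the introduction.

**Example 15.** Let $\Omega\subseteq\mathbb R^d$, $d\in\{2,3\}$, be a bounded smooth domain and let $T\subseteq\Omega$ be compact. Take $Y=L^2(\Omega)$ and $X=H^2(\Omega)\cap H_0^1(\Omega)$. By monotonicity and elliptic regularity, $x\mapsto-\Delta x+x^3$ is a smooth diffeomorphism of $X$ onto $Y$. Let $g$ be its inverse, and assume that all maximizers of the state $\bar x=g(\bar y)$ on $T$ lie in $\operatorname{int}T$.

Put $L:=-\Delta+3\bar x^2:X\to Y$. The subgradients of $\varphi$ at $\bar y$ are the adjoint states $\bar s$ with $L^*\bar s=\bar\mu$, where $\bar\mu$ is a probability measure on $J(\bar x)$. For $\xi\in Y$ let $u:=L^{-1}\xi$. Differentiating the state equation twice gives
$$L^*\big(\nabla^2\langle\bar\mu,g\rangle(\bar y)\xi\big)=-6\bar x\bar su .$$
By Theorem 14, $\partial_M^2\varphi(\bar y,\bar s)(\xi)$ is nonempty exactly when the linearized state $u$ has a constant value $c$ on $\operatorname{supp}\bar\mu$. It then consists of those $\eta\in L^2(\Omega)$ for which $w:=L^*\eta+6\bar x\bar su$ satisfies
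$$\operatorname{supp}w\subseteq J(\bar x)\cap\{u\ge c\},\qquad\langle w,1\rangle=0,\qquad(u-c)w\ge0 .$$
No regularity of the active set and no strict complementarity is required.
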